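# Model Reference Adaptive Control with Time-Varying State and Input Constraints: An Offline Feasibility Test with Fourth-Root Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model reference adaptive control of an $n$-dimensional linear plant with a known input matrix and bounded matched uncertainty, under time-varying state and input constraints. The feasibility condition of Ghosh and Bhasin has no bound on its conservatism, and we show that it can accept infeasible constraints when there are fewer inputs than states. We first give a saturated adaptive law that keeps a given ellipsoidal tube invariant whenever any control law can. For bounded Lipschitz constraints with positive margins, we then give an offline test made of second-order cone programs. It certifies constraint satisfaction and asymptotic tracking from a whole ellipsoid of initial errors. The test succeeds whenever a controller that knows the plant can meet the error and input bounds from that ellipsoid enlarged by $(1+\delta)n^{1/4}/\lambda$. Here $\delta>0$ is a tolerance and $\lambda$ is an explicit, dimension-free measure of the input margin. In contrast, in every even dimension there are plants on which any single quadratic barrier loses a factor arbitrarily close to $\sqrt{2n/\pi}$.

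## I. Introduction

Model reference adaptive control (MRAC) makes an uncertain plant follow a reference model, but its classical guarantees do not cover prescribed limits on the state and the input. Barrier Lyapunov functions enforce state limits without online optimization, and their time-varying versions (TVBLFs) allow the limits to tighten [1]. When the input is also limited, the two requirements may conflict, so the design needs a feasibility condition.

Such conditions are available for MRAC with constant limits [2], [3] and for saturated funnel control [4]. The closest work is that of Ghosh and Bhasin [5], who combine a quadratic TVBLF with a time-varying saturation. Their main theorem asserts that a pointwise inequality, called C1, ensures both constraints and boundedness. It does not assert that the tracking error converges, and the conservatism of C1 is not quantified.

For known plants, exact conditions exist once a tube or a governor has been fixed [6], [7], and the set of feasible states can be approximated from inside [8]. The gap to the best possible control is left open in [6] and is examined on a scalar example in [9]. This leads to the question: *How much of what is physically achievable can a tractable offline test certify?*

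A natural guess is the fraction $1/\sqrt n$ in radius, which superposing $n$ stored trajectories provides. Square-root losses also occur for affine policies in adjustable optimization [10]. Moreover, polynomially many membership queries cannot determine the inradius of a convex body within a factor of smaller order than $\sqrt{n/\log n}$ [11]. We show that the square root limits a single quadratic barrier, but not the control problem.

### A. Contributions

We keep the setting of [5]: full state measurement, a known input matrix, and matched uncertainty with a known bound.

1. Theorem 1 gives a necessary and sufficient condition for keeping a given ellipsoidal tube invariant, and one explicit adaptive law that attains it. A strict worst-case version of the condition also gives convergence to the center of the tube.
2. Theorem 2, the main result, gives an offline test with conservatism at most $(1+\delta)n^{1/4}/\lambda$, measured against all controllers that meet the error and input bounds. It requires Lipschitz constraints with positive margins, known in advance. Its size is polynomial in $n$, $1/\delta$ and the magnitudes of the data. No optimization problem is solved after the offline stage.
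3. Theorem 3 shows that no design based on a single quadratic barrier can achieve this order, even if the barrier changes shape and the control is nonlinear. Example 1 shows that the theorem of [5] needs an additional hypothesis.

### B. Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $(a)_+=\max\{a,0\}$. The coordinate vectors of $\mathbb R^n$ are $\iota_1,\dots,\iota_n$. We read $s/\|s\|$ as $0$ when $s=0$. Suprema and infima are over $t\ge0$ unless indicated.

## II. Problem Formulation and Preliminaries

### A. Problem Statement

The plant and the reference model are

$$\dot x=Ax+Bu,\qquad \dot x_r=A_rx_r+B_rr, \tag{1}$$

with $x,x_r\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The matrix $A$ is unknown. The matrices $B,A_r,B_r$ are known, $B$ has full column rank, and $A_r$ is Hurwitz. Fix $P,Q\succ0$ with $A_r^\top P+PA_r=-Q$. The constraints are

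$$\|x(t)\|<\phi_x(t),\qquad \|u(t)\|\le\phi_u(t)\qquad\forall t\ge0, \tag{2}$$

where $\phi_x,\phi_u$ are positive, bounded and $C^1$.

**Assumption 1.** The input $r$ is piecewise continuous, $\|r\|\le\bar r$, and $\|x_r(t)\|\le\mathcal X_r(t)<\phi_x(t)$, with $\bar r$ and the $C^1$ function $\mathcal X_r$ known.

**Assumption 2.** There are $K_x,K_r$ with $A+BK_x=A_r$ and $BK_r=B_r$, and known bounds $\|K_x\|\le\bar K_x$, $\|K_r\|\le\bar K_r$.

The gain $K_r=B^\dagger B_r$ is known, where $B^\dagger=(B^\top B)^{-1}B^\top$. Put

$$\phi_e=\phi_x-\mathcal X_r,\qquad b=\bar K_x\mathcal X_r+\bar K_r\bar r,\qquad \psi=\phi_u-b .$$

Thus $b$ bounds the input needed for exact tracking, and $\psi$ is what remains. The error $e=x-x_r$ obeys

$$\dot e=A_re+B(u-K_xx-K_rr). \tag{3}$$

As in [5], we enforce the state constraint through $\|e\|<\phi_e$. The objective is to certify offline that (2) holds and $e\to0$ for every admissible plant, every admissible reference, and every $e(0)$ in a given ellipsoid.

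To measure conservatism, let $\mathcal V$ be the set of initial errors from which $\|e\|\le\phi_e$ and $\|u\|\le\phi_u$ can be maintained for all time. Here one may choose *any* plant and reference satisfying Assumptions 1–2, and any measurable input. No controller can meet these two bounds from outside $\mathcal V$, even if it knows $A$ and the future of $r$.

### B. The Existing Feasibility Condition

Let $\alpha_0=\lambda_{\min}(Q)/(2\lambda_{\max}(P))$ and $\eta=\alpha_0/\|B\|$. In our notation, the condition of [5] is

$$\psi(t)>(\bar K_x-\eta)\phi_e(t)+|\dot\phi_e(t)|\,\|B^\dagger\|\qquad\forall t\ge0. \tag{C1}$$

It is intended to keep the error in the set $e^\top Pe<\lambda_{\min}(P)\phi_e^2$, whose center and shape are fixed.

## III. Constrained MRAC Design

### A. TVBLF Design

A *plan* is a pair $\zeta=(z,w)$ with $w$ bounded and piecewise continuous and

$$\dot z=A_rz+Bw. \tag{4}$$

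As in tube-based control [12], we center the barrier on a plan. A *tube* is a family

$$\mathcal E(t)=\{z(t)+\xi:\ \xi^\top W(t)^{-1}\xi<1\},\qquad \|z(t)\|+\|W(t)\|^{1/2}\le\phi_e(t), \tag{5}$$

where $W(t)\succ0$ is locally Lipschitz. If $e(t)\in\mathcal E(t)$, then $\|e(t)\|<\phi_e(t)$. Write

$$\xi=e-z,\qquad q=\xi^\top W^{-1}\xi,\qquad s=B^\top W^{-1}\xi,\qquad \omega=x_r+z .$$

The TVBLF is $-\frac12\log(1-q)$. The tube of [5] has $z=0$, $w=0$ and $W=\lambda_{\min}(P)\phi_e^2P^{-1}$.

### B. Saturated Control Design

For a gain $k>0$, set

$$\hat u=\hat K_x\omega+K_rr+w,\qquad v=\hat u-\frac{k\,s}{1-q},\qquad u=\frac{\phi_u\,v}{\max\{\phi_u,\|v\|\}}. \tag{6}$$

The input $u$ is the projection of $v$ onto the ball of radius $\phi_u$. Hence $(v-u)^\top(u^\circ-u)\le0$ whenever $\|u^\circ\|\le\phi_u$, that is,

$$\frac{s^\top(u-u^\circ)}{1-q}\le\frac1k(\hat u-u)^\top(u-u^\circ). \tag{7}$$

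### C. Adaptive Update Law

For a gain $\gamma>0$, set

$$\dot{\hat K}_x=\frac{\gamma}{k}(u-\hat u)\,\omega^\top-\big(\|\hat K_x\|_F-\sqrt m\,\bar K_x\big)_+\hat K_x . \tag{8}$$

Without saturation, the first term is the usual barrier law $-\gamma s\omega^\top/(1-q)$. Driving it by the applied input follows the idea of back-calculation anti-windup [13]. The second term is a switching leakage in the manner of [14].

### D. Feasibility and Stability Analysis

Define the ideal input $u^*=K_x\omega+K_rr+w$ and, for $p\in\mathbb R^n$,

$$h=\sqrt{p^\top Wp},\qquad H_A(t,p)=\tfrac12p^\top(AW+WA^\top-\dot W)p .$$

Equations (3) and (4) give, almost everywhere,

$$\dot\xi=A\xi+B(u-u^*),\qquad \tfrac12\dot q=H_A(t,W^{-1}\xi)+s^\top(u-u^*). \tag{9}$$

For a given plant and reference, call a tube *viable* if, from every $t_0\ge0$ and every $e(t_0)\in\mathcal E(t_0)$, some measurable input with $\|u\|\le\phi_u$ keeps $e$ in the tube for all $t\ge t_0$.

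**Theorem 1.** *Let Assumptions 1–2 hold and fix a tube (5).*

*(a) For a given plant and reference, the following are equivalent.*

- *(i) The tube is viable.*
- *(ii) For almost every $t$ and all $p$,*
$$H_A(t,p)\le h\,\big(\phi_u\|B^\top p\|+p^\top Bu^*\big). \tag{10}$$
- *(iii) For all $k,\gamma>0$, every solution of the closed loop (1), (6), (8) that starts in the tube exists for all later times and stays in the tube.*

*In that case the constraints (2) hold and $x,u,\hat K_x$ are bounded.*

*(b) Suppose that $\mu:=\psi-\|w\|-\bar K_x\|z\|\ge0$ and that, for some $\alpha\ge0$, almost every $t$ and all $p$,*

$$H_{A_r}(t,p)+\|B^\top p\|\big(\bar K_x\|Wp\|-\mu h\big)\le-\alpha h^2. \tag{C2}$$

*Then (iii) holds for every admissible plant and reference. If $\alpha>0$ and $k\ge\sup\mu^2/(2\alpha)$, then also $\sup q<1$ and $e(t)-z(t)\to0$.*

*Proof.* **(i)⇒(ii).** This is Nagumo's tangency argument [15]. Fix $p\ne0$ and a time $t$ at which $W$ is differentiable and $u^*$ is continuous. Start inside the tube at time $t$ with offset $\xi$, and apply an input that keeps the error inside. By (9), as $\tau\downarrow0$,

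$$\sqrt{p^\top W(t+\tau)p}\ \ge\ p^\top\xi(t+\tau)\ \ge\ p^\top\xi+\tau\big(p^\top A\xi-\phi_u\|B^\top p\|-p^\top Bu^*\big)-o(\tau).$$

The remainder is uniform in $\xi$ and in the input. Let $\xi\to Wp/h$, subtract $h$, divide by $\tau$ and let $\tau\to0$. This gives (10).

**(ii)⇒(iii).** On $\{q<1\}$ the closed loop is locally Lipschitz in $(x,\hat K_x)$ and piecewise continuous in $t$, so it has a unique maximal solution. By (8),

$$\frac{d}{dt}\tfrac12\|\hat K_x\|_F^2\le\frac{\gamma}{4k}\|u-K_rr-w\|^2-\big(\|\hat K_x\|_F-\sqrt m\,\bar K_x\big)_+\|\hat K_x\|_F^2 .$$

The first term is bounded, so $\hat K_x$ is bounded. Since $\|\omega\|\le\phi_x$, so is $\hat u$.

Take $p=W^{-1}\xi$, so that $h=\sqrt q$ and $B^\top p=s$, and put $u^\circ=-\phi_us/\|s\|$. Then (10) reads $H_A\le\sqrt q\,s^\top(u^*-u^\circ)$. Using (9), (7) and $1-\sqrt q\le1-q$,

$$
\begin{aligned}
\tfrac12\dot q&\le-(1-\sqrt q)\,s^\top(u^*-u^\circ)+s^\top(u-u^\circ)\\
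&\le(1-q)\Big[\|s\|\,\|u^*-u^\circ\|+\frac{\|\hat u-u^\circ\|^2}{4k}\Big].
\end{aligned}\tag{11}
$$

Since $\|p\|\le\|W^{-1}\|^{1/2}$, the bracket is bounded on bounded time intervals. By Grönwall's inequality, $1-q$ stays away from zero on each such interval. The solution therefore exists for all later times and remains in the tube.

**(iii)⇒(i)** is immediate. The constraints and the bounds on $x,u$ follow from (5) and (6).

**(b).** We have $\|u^*\|\le\phi_u-\mu$ and $H_A=H_{A_r}-p^\top BK_xWp$. Thus C2 gives

$$H_A\le\mu h\|B^\top p\|-\alpha h^2, \tag{12}$$

which implies (10).

Now let $\alpha>0$ and take $u^\circ=u^*-\mu\sqrt q\,s/\|s\|$. Then $\|u^\circ\|\le\phi_u$, and (9), (12) give $\frac12\dot q\le-\alpha q+s^\top(u-u^\circ)$. With $\tilde K_x=\hat K_x-K_x$, consider

$$V=-\tfrac12\log(1-q)+\frac1{2\gamma}\|\tilde K_x\|_F^2 .$$

The leakage is active only if $\|\hat K_x\|_F\ge\|K_x\|_F$. In that case $\operatorname{tr}(\tilde K_x^\top\hat K_x)\ge0$, so its contribution to $\dot V$ is nonpositive. Since $\tilde K_x\omega=\hat u-u^*$, inequality (7) yields

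$$
\begin{aligned}
\dot V&\le-\alpha q+\frac1k(\hat u-u)^\top(u-u^\circ)+\frac1k(u-\hat u)^\top(\hat u-u^*)\\
&=-\alpha q+\frac1k\Big[(\hat u-u)^\top(u^*-u^\circ)-\|\hat u-u\|^2\Big]\\
&\le-\alpha q+\frac{\mu^2q}{4k}\le-\frac\alpha2q .
\end{aligned}
$$

Hence $\sup q<1$ and $q$ is integrable. Finally, $\|\xi\|^2\le\phi_e^2q$ and $\dot\xi$ is bounded, so Barbalat's lemma gives $\xi\to0$. ∎

**Corollary 1.** *Consider $\dot x=Ax+Bu+d$, with $d$ piecewise continuous and $\|d\|\le\bar d$. Suppose that $\mu\ge0$ and that C2 holds with $\alpha=0$ after $\bar d\,\|p\|h$ is added to its left side. Then (2) holds from every $e(0)\in\mathcal E(0)$, and $x,u,\hat K_x$ are bounded.*

*Proof.* The expression for $\frac12\dot q$ gains the term $p^\top d$. The hypothesis gives (10) with $Bu^*$ replaced by $Bu^*-d$. The final bound in (11) therefore holds with $\bar d\|p\|$ added inside the bracket, and the same argument applies. ∎

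## IV. Designing the Barrier from the Constraints

By Theorem 1(a), the controller loses nothing on a given tube. It remains to construct tubes that cover a set of initial errors

$$\mathcal E_0=\{E_0c:\|c\|\le1\},\qquad E_0\text{ invertible}.$$

**Assumption 3.** The functions $\phi_x,\phi_u,\mathcal X_r$ are Lipschitz and known in advance, $\inf\phi_e>0$, and $\inf\psi>0$.

Choose a Lipschitz function $\rho\le\phi_e$ such that $\rho$ and $\nu:=\psi-\bar K_x\rho$ have positive infima. These are the budgets for $z$ and $w$. Define

$$\lambda=\inf_{t\ge0}\min\Big\{\frac{\rho}{\phi_e},\ \frac{\nu}{\phi_u+b+\bar K_x\phi_e}\Big\}. \tag{13}$$

Such a choice always exists. With $\lambda_0=\inf\psi/(\phi_u+b+2\bar K_x\phi_e)$, the function $\rho=\lambda_0\phi_e$ gives $\lambda=\lambda_0>0$.

### A. Plans on a Grid

Let $D=\|A_r\|\sup\rho+\|B\|\sup\nu$ and $M=\sup\|\exp(A_rt)\|$. Take a step $\tau\le\inf\rho/(2D)$, grid points $t_j=j\tau$, and a horizon $T=N\tau$. Let $\rho_j,\nu_j$ be the minima of $\rho,\nu$ on $[t_j,t_{j+1}]$.

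A *grid plan* has $w=w_j$ constant on $[t_j,t_{j+1})$ for $0\le j<N$, and $w=0$ from time $T$ on. Grid plans form a vector space. Enumerate the $2N+1$ vectors

$$\frac{z(t_j)}{\rho_j-D\tau},\qquad\frac{w_j}{\nu_j}\qquad(0\le j<N),\qquad\quad\frac{Mz(T)}{\inf\rho}$$

as $L_1\zeta,\dots,L_{2N+1}\zeta$. Each $L_j$ is linear. The *load* $\ell(\zeta)=\max_j\|L_j\zeta\|$ is a norm on grid plans.

**Lemma 1.** *(a) Every grid plan satisfies $\|z\|\le\ell(\zeta)\rho$ and $\|w\|\le\ell(\zeta)\nu$ for all $t\ge0$, and $z(t)\to0$.*

*(b) Suppose that $(z,w)$ solves (4) with $w$ measurable, $\|z\|\le\rho$ and $\|w\|\le\nu$. Then some grid plan starting at $z(0)$ has load at most $1+C(\tau+1/T)$. The constant $C$ is polynomial in $\|A_r\|$, $\|B\|$, $M$, $M_1=\int_0^\infty\|\exp(A_rt)\|dt$, and the suprema, inverse infima and Lipschitz constants of $\rho,\nu$.*

*Proof.* (a) By scaling, let $\ell(\zeta)=1$. The bound on $w$ is clear. On $[t_j,t_{j+1}]$ we have $\|\dot z\|\le D$ as long as $\|z\|\le\rho_j$. Since $\|z(t_j)\|\le\rho_j-D\tau$, the level $\rho_j$ is not exceeded. After time $T$ we have $\|z\|\le M\|z(T)\|\le\inf\rho$, and $z\to0$ because $A_r$ is Hurwitz.

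(b) Put $\chi(t)=(1-t/T)_+$. Let $\tilde w$ be the average of $\chi w$ on each grid cell, and let $\tilde z$ be its response from $z(0)$. The function $S(t)=\int_0^t(\tilde w-\chi w)$ vanishes at the grid points, so $\|S\|\le2\tau\sup\nu$. The function $\Delta=\tilde z-\chi z-BS$ satisfies

$$\dot\Delta=A_r\Delta+A_rBS-\dot\chi z,\qquad\Delta(0)=0 .$$

Therefore

$$\|\tilde z-\chi z\|\le\delta_1:=2\tau\|B\|(1+M_1\|A_r\|)\sup\nu+\frac{M_1\sup\rho}{T}.$$

Let $l_0$ be a Lipschitz constant of $\rho$ and $\nu$. Then $\|\tilde z(t_j)\|\le\rho_j+l_0\tau+\delta_1$, $\|\tilde w_j\|\le\nu_j+l_0\tau$ and $\|\tilde z(T)\|\le\delta_1$. The load is thus at most

$$\max\Big\{1+\frac{2\big((l_0+D)\tau+\delta_1\big)}{\inf\rho},\ \ 1+\frac{l_0\tau}{\inf\nu},\ \ \frac{M\delta_1}{\inf\rho}\Big\}.\qquad∎$$

### B. The Offline Test

For $y\in\mathbb R^n$, let

$$g(y)=\min\{\ell(\zeta):\ \zeta\text{ is a grid plan with }z(0)=E_0y\}. \tag{14}$$

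This is a second-order cone program in $Nm+1$ variables. We need an upper bound on $g^*=\max_{\|y\|\le1}g(y)$, which is the maximum of a convex function. The test has two rounds, and the first round supplies the directions examined in the second.

*Round 1.* Solve (14) for $y=\iota_1,\dots,\iota_n$, obtaining plans $\zeta_1,\dots,\zeta_n$. For each $j$, form the matrix $Z_j=[\,L_j\zeta_1\ \cdots\ L_j\zeta_n\,]$.

*Round 2.* For each row $y_{ji}^\top$ of each $Z_j$, solve (14) for $y=y_{ji}$, obtaining a plan $\zeta_{ji}$.

In total, $2n+N(n+m)$ programs are solved. The feasibility condition is

$$\sigma:=\max_j\Big(\sum_i g(y_{ji})^2\Big)^{1/4}<1. \tag{C3}$$

### C. Selecting the Center of the Barrier

Fix $\varepsilon\in(0,1]$, and put $\kappa=\max_j\|Z_j\|$ and $\beta=\varepsilon/\kappa^2$. Both $\kappa$ and $\sigma$ are positive, since $E_0$ is invertible. Once $e(0)$ is measured, the stored plans are combined as follows.

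1. Set $c=E_0^{-1}e(0)$ and $\zeta=0$.
2. While some $j$ satisfies $\|Z_jc\|>\sigma(\|c\|+\varepsilon)$, put $a=\beta Z_jc$ and update
$$\zeta\leftarrow\zeta+\sum_ia_i\zeta_{ji},\qquad c\leftarrow c-Z_j^\top a .$$
3. Return $\zeta+\sum_ic_i\zeta_i$.

The routine runs once and uses only matrix–vector products, norms and comparisons. It removes the parts of $e(0)$ that would cause a peak under linear superposition, and assigns them to the plans of Round 2.

**Lemma 2.** *We have $g^*\le\sigma\le n^{1/4}g^*$. For $e(0)\in\mathcal E_0$, the routine makes at most $1+(n/\varepsilon)\log(n/\varepsilon^2)$ updates and returns a grid plan with $z(0)=e(0)$ and load at most $(1+2\varepsilon)\sigma$.*

*Proof.* Each column of $Z_j$ has norm at most $g^*$, so $\|Z_j\|_F^2\le n(g^*)^2$. By homogeneity, $g(y)\le g^*\|y\|$. Summing over the rows,

$$\sum_ig(y_{ji})^2\le(g^*)^2\|Z_j\|_F^2\le n(g^*)^4 .$$

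Hence $\sigma\le n^{1/4}g^*$ and $\kappa\le\sqrt n\,g^*$.

The plan $\sum_ia_i\zeta_{ji}$ starts at $E_0Z_j^\top a$. The sum of $E_0c$ and the starting point of $\zeta$ is therefore unchanged by an update, and the returned plan starts at $e(0)$.

Consider one update, and let $c^+$ be the new value of $c$. Since $\beta\|Z_j\|^2\le\varepsilon$,

$$\|c^+\|^2\le\|c\|^2-(2-\varepsilon)\beta\|Z_jc\|^2. \tag{15}$$

Using $\|Z_jc\|>\sigma\|c\|$, we get

$$\|c\|-\|c^+\|\ge\frac{\|c\|^2-\|c^+\|^2}{2\|c\|}\ge\Big(1-\frac\varepsilon2\Big)\sigma\|a\| .$$

By Cauchy–Schwarz and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, the update adds a load of at most

$$\sum_i|a_i|\,g(y_{ji})\le\sigma^2\|a\|\le(1+\varepsilon)\sigma\big(\|c\|-\|c^+\|\big). \tag{16}$$

Inequality (15) also gives $\|c^+\|^2\le(1-\varepsilon\sigma^2/\kappa^2)\|c\|^2$, while an update requires $\kappa\|c\|>\varepsilon\sigma$. After $l$ updates, another is thus possible only if

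$$l<\frac{\kappa^2}{\varepsilon\sigma^2}\log\frac{\kappa^2}{\varepsilon^2\sigma^2}. \tag{17}$$

So the routine stops, at some $c_f$. The plan added in Step 3 has load $\max_j\|Z_jc_f\|\le\sigma(\|c_f\|+\varepsilon)$. Summing (16), the total load is at most

$$(1+\varepsilon)\sigma(1-\|c_f\|)+\sigma(\|c_f\|+\varepsilon)\le(1+2\varepsilon)\sigma .$$

This holds for every $e(0)\in\mathcal E_0$ and every $\varepsilon\in(0,1]$, so $g^*\le\sigma$. It follows that $\kappa^2\le n\sigma^2$, and (17) gives the stated number of updates. ∎

**Remark 1.** Combining stored controls goes back to vertex control [16], and Step 2 is a damped form of matching pursuit [17]. Bounding a nonconvex maximum by one convex program per coordinate is familiar from verifiable conditions for sparse recovery [18]. We also recall a related use of test directions for $2\to q$ norms [19]. Lemma 2 does not contradict the oracle bound of [11], because Round 2 uses the optimal trajectories of Round 1 and not only their loads.

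### D. Feasibility and Conservatism

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Suppose C3 holds. Choose $\varepsilon\in(0,1]$ with $\bar\ell=(1+2\varepsilon)\sigma<1$, and set*

$$\varrho=(1-\bar\ell)\inf\rho,\qquad W=\varrho^2\lambda_{\min}(P)P^{-1},\qquad k\ge\frac{\sup\psi^2}{2\alpha_0}.$$

*For $e(0)\in\mathcal E_0$, let $(z,w)$ be the plan returned by the routine. Then, for every admissible plant and reference, the controller (6), (8) satisfies (2), all closed-loop signals are bounded, and $e(t)\to0$.*

*(b) Conversely, let $\delta>0$ and suppose that*

$$\frac{(1+\delta)\,n^{1/4}}{\lambda}\,\mathcal E_0\subseteq\mathcal V. \tag{18}$$

*Then C3 holds on every grid of Section IV-A with $C(\tau+1/T)<\delta$. In particular, a number $N$ of cells polynomial in $1/\delta$ and the quantities listed in Lemma 1(b) suffices.*

*Proof.* (a) Lemmas 1(a) and 2 give $\|z\|\le\bar\ell\rho$, $\|w\|\le\bar\ell\nu$ and $z\to0$. Since $\|W\|=\varrho^2$, we have $\|z\|+\|W\|^{1/2}\le\rho\le\phi_e$, so (5) holds. Also,

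$$\psi\ge\mu\ge(1-\bar\ell)\psi\ge\bar K_x\varrho,\qquad\|Wp\|\le\varrho h .$$

The second term of C2 is therefore nonpositive. The Lyapunov equation gives $A_rW+WA_r^\top\preceq-2\alpha_0W$, so C2 holds with $\alpha=\alpha_0$.

Since $\xi(0)=0$, Theorem 1(b) gives (2) and $e=z+\xi\to0$. The signals $x,u,\hat K_x$ are bounded by Theorem 1. So is $v$, because $W$ is constant and $\sup q<1$.

(b) Let $\|y\|\le1$. By (18), some admissible plant, reference and input keep $\|e\|\le\phi_e$ and $\|u\|\le\phi_u$ from $e(0)=(1+\delta)n^{1/4}\lambda^{-1}E_0y$. Put $w=u-K_xx-K_rr$. By (3), the pair $(e,w)$ solves (4), and

$$\|w\|\le\phi_u+b+\bar K_x\phi_e .$$

By (13), the pair $(\lambda e,\lambda w)$ satisfies the hypothesis of Lemma 1(b). Hence

$$(1+\delta)n^{1/4}g(y)\le1+C(\tau+1/T)<1+\delta .$$

Thus $n^{1/4}g^*<1$, and Lemma 2 gives $\sigma<1$. ∎

## V. Discussion on the Feasibility Conditions

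### A. Relation to C1

Whenever any controller keeps the tube of [5] invariant, that tube is viable, and Theorem 1(a) shows that (6), (8) does so too. The next result identifies cases in which C1 guarantees this.

**Proposition 1.** *Suppose that C1 holds and $\psi\ge0$, the latter being automatic if $\bar K_x\ge\eta$. Suppose also that $m=n$ or that $\phi_e$ is nondecreasing. Then the tube of [5] satisfies C2 with $\alpha=0$. If C1 still holds with $\eta$ replaced by some $\eta'\in[0,\eta)$, then C2 holds with $\alpha=(1-\eta'/\eta)\alpha_0$.*

*Proof.* We treat both claims by allowing $\eta'=\eta$. By homogeneity, let $h=1$, and put $\xi=Wp$, so that $\|\xi\|\le\phi_e$. Then

$$H_{A_r}=-G-\frac{\dot\phi_e}{\phi_e},\qquad G:=\frac{\xi^\top Q\xi}{2\lambda_{\min}(P)\phi_e^2}\ge\max\{\alpha_0,\ \eta\|\xi\|\|B^\top p\|\}.$$

A convex combination of these two bounds gives $G\ge\alpha+\eta'\|\xi\|\|B^\top p\|$. If $\phi_e$ is nondecreasing, then $-\dot\phi_e/\phi_e\le0$. If $m=n$, then $1=p^\top\xi\le\|B^\dagger\|\|\xi\|\|B^\top p\|$. In either case, the left side of C2 is at most

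$$-\alpha+\|B^\top p\|\Big[\Big(\bar K_x-\eta'+\frac{|\dot\phi_e|\|B^\dagger\|}{\phi_e}\Big)\|\xi\|-\psi\Big].$$

The bracket is affine in $\|\xi\|\in[0,\phi_e]$ and nonpositive at both ends. ∎

Some additional hypothesis is needed. The argument in [5] uses $BB^\dagger=I$, which fails for $m<n$, and Example 1 shows that its conclusion can then fail.

### B. Significance of the Factor $\lambda$

The factor $\lambda$ involves neither $n$ nor the rates of change of the constraints. If $\bar K_x\phi_x+\bar K_r\bar r\le\theta\phi_u$ with $\theta<1$, the choice $\rho=\phi_e$ gives $\lambda\ge(1-\theta)/(1+\theta)$.

Such a factor arises because $\mathcal V$ allows the most favorable scenario, while a certificate must cover the least favorable one. As an illustration, take the limiting scalar model $\dot e=u-r$, with constant $\phi_u$ and $\bar r=\theta\phi_u$. In unit time, one can remove a positive error of size $(1+\theta)\phi_u$ if $r=\bar r$, but only $(1-\theta)\phi_u$ if $r=-\bar r$.

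The factor $n^{1/4}$ has a different origin: it comes from certifying all of $\mathcal E_0$ at once. For a single known $e(0)$, one program (14) suffices and this factor is absent.

## VI. Examples

### A. Example 1: C1 Can Accept Infeasible Constraints

Take the plant and reference matrix of the first example in [5],

$$\dot x_1=x_2,\qquad\dot x_2=2x_1+1.5x_2+u,\qquad A_r=\begin{bmatrix}0&1\\-1&-2\end{bmatrix}.$$

Let $r=0$, $x_r=0$, $\mathcal X_r=0.005$ and $\phi_x(t)=0.01+\exp(-100t)$. Then C1 holds for every sufficiently large constant $\phi_u$.

For $Q=I$ we have $P=\frac12\begin{bmatrix}3&1\\1&1\end{bmatrix}$. The point $x(0)=(0.1,0)^\top$ lies in the initial set of [5], since

$$e(0)^\top Pe(0)=0.015<0.29<\lambda_{\min}(P)\phi_e(0)^2 .$$

However, $\dot x_1=x_2$ and the state constraint force

$$|x_1(0)|\le\phi_x(1)+\int_0^1\phi_x(t)\,dt<0.031 .$$

No input of any size satisfies the state constraint from this point.

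### B. Example 2: The Limit of a Single Quadratic Barrier

The tube in Theorem 2 depends on $e(0)$. A bank of oscillators shows that this dependence is essential.

**Theorem 3.** *Let $n$ be even and $\varepsilon\in(0,1)$. There is a single-input instance satisfying Assumptions 1–3, with $A=A_r$, zero reference, constant $\phi_u$ and nonincreasing $\phi_e$, that has the following properties.*

*(a) The error and input bounds can be met whenever $\|e(0)\|\le1-\varepsilon$. On a suitable grid, C3 holds for the ball of radius $(1-\varepsilon)n^{-1/4}$.*

*(b) For every viable tube (5), the set $\mathcal E(0)$ contains no ball of radius greater than $(1+\varepsilon)\sqrt{\pi/(2n)}$.*

*Proof.* Let $J$ be block diagonal with blocks $\Omega_j\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $1\le j\le n/2$, where the frequencies $\Omega_j$ are rationally independent. For large $T_0$, set

$$A=A_r=J-T_0^{-2}I,\qquad B=B_r=(1,0,\dots,1,0)^\top,\qquad\phi_u=\sqrt\pi/T_0 .$$

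Then $\|B\|=\sqrt{n/2}$. Let $\phi_e$ equal $1+\sqrt{\pi n/2}$ on $[0,T_0]$, decrease smoothly to $1/T_0$ at time $T_0+1$, and stay there. Take $r=0$, $x_r=0$ and $\mathcal X_r=\bar K_r=1$. The positive bounds $\bar K_x,\bar r$ are chosen last.

(a) The initial errors that can be steered to zero at time $T_0$ form a compact convex set. Its support function is

$$\phi_u\int_0^{T_0}|p^\top\exp(-At)B|\,dt\ \ge\ \frac{\sqrt\pi}{T_0}\int_0^{T_0}|p^\top\exp(-Jt)B|\,dt .$$

Here $p^\top\exp(-Jt)B=\sum_ja_j\cos(\Omega_jt+\vartheta_j)$ with $\sum_ja_j^2=\|p\|^2$. Let $S_j$ be independent and uniform on the complex unit circle. Sawa's inequality [20] states that

$$\mathbb E\Big|\sum_ja_jS_j\Big|\ge\frac{\sqrt\pi}{2}\Big(\sum_j|a_j|^2\Big)^{1/2}.$$

By Weyl's equidistribution theorem and rotation invariance, the time average of $|p^\top\exp(-Jt)B|$ tends to

$$\mathbb E\Big|\operatorname{Re}\sum_ja_jS_j\Big|=\frac2\pi\,\mathbb E\Big|\sum_ja_jS_j\Big|\ge\frac{\|p\|}{\sqrt\pi}.$$

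The averages are uniformly Lipschitz in $p$, so the convergence is uniform on the unit sphere. For large $T_0$, the ball of radius $1-\varepsilon/2$ can therefore be steered to zero.

Along these motions, $\|e\|\le1+T_0\phi_u\|B\|=\phi_e$ on $[0,T_0]$. Afterwards we take $u=0$. Thus this ball lies in $\mathcal V$. With $\rho=\phi_e$, we have $\lambda\to1$ as $\bar K_x,\bar r\to0$. Theorem 2(b) with small $\delta$ gives the claim on C3.

(b) Adding (10) for $p$ and $-p$ gives, for almost every $t$,

$$H_A(t,p)\le\phi_u|B^\top p|\sqrt{p^\top Wp}. \tag{19}$$

Let $f=\operatorname{tr}W^{1/2}$ be the sum of the semi-axes, so that $\dot f=\frac12\operatorname{tr}(W^{-1/2}\dot W)$. At a fixed time, choose an orthonormal basis $o_1,\dots,o_n$ with $o_1$ parallel to $W^{-1/4}B$, and put $p_i=W^{-1/4}o_i$. Then $B^\top p_i=0$ for $i\ge2$, and

$$|B^\top p_1|=\|W^{-1/4}B\|,\qquad p_1^\top Wp_1=\frac{\|B\|^2}{\|W^{-1/4}B\|^2}.$$

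Since $J$ is skew-symmetric,

$$\sum_iH_A(t,p_i)=\operatorname{tr}(AW^{1/2})-\dot f=-T_0^{-2}f-\dot f .$$

Summing (19) over the $p_i$ thus gives $\dot f\ge-T_0^{-2}f-\phi_u\|B\|$. By (5), $f(T_0+1)\le n/T_0$. Hence

$$f(0)\le\exp\Big(\frac{T_0+1}{T_0^2}\Big)\Big(\frac n{T_0}+\frac{T_0+1}{T_0}\sqrt{\frac{\pi n}2}\Big)\le(1+\varepsilon)\sqrt{\frac{\pi n}2}$$

for large $T_0$. A ball inside $\mathcal E(0)$ has radius at most the smallest semi-axis, which is at most $f(0)/n$. ∎

For even $n\ge4$ and small $\varepsilon$, the ball certified by C3 is thus larger than any ball that a single quadratic TVBLF can certify. The ratio of the radii is at least of order $n^{1/4}$.

## VII. Conclusion

We gave an adaptive controller that keeps every viable ellipsoidal tube invariant. For Lipschitz constraints with positive margins, we also gave an offline test that certifies both constraints and asymptotic tracking. Its conservatism is at most $(1+\delta)n^{1/4}/\lambda$, whereas a single quadratic barrier can lose a factor of order $\sqrt n$. The analysis assumes a known input matrix and exact state measurement, and the conservatism bound concerns the disturbance-free plant. We do not know whether a test of polynomial size can achieve an exponent below $1/4$.
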